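# Mean-square estimation and stabilization over random-delay channels without time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what time stamps are worth when the measurements of a linear Gaussian plant cross a channel with i.i.d. delays. The delays may be unbounded, and packets may be reordered or lost. Let $\rho\ge1$ be the spectral radius of the plant, and let $-\log\beta$ be the least Chernoff information between the delay distribution and its shifts. Suppose that the plant has no input and is nonresonant (a generic property), and that the receiver does not know when the sensor was switched on. Without time stamps, the state can then be estimated with bounded mean-square error if $\rho^2\beta<1$, and it cannot if $\rho^2\beta>1$. In closed loop, with a perfect actuator link, this limit disappears. A stabilizable and detectable plant can be mean-square stabilized without time stamps, by a randomized nonlinear controller, exactly when it can be stabilized over a delay-free channel with the same loss probability.

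## 1. Introduction

Random transmission delays are a basic obstacle in networked control systems. Lu, Li and Su [1] considered bounded i.i.d. delays and a receiver that adds the arriving packets with delay-dependent weights. They proved that a linear time-invariant (LTI) loop over this channel is mean-square stable exactly when its nominal system $G$ is stable and $\|\Phi G\|_2<1$. Here $\Phi$ is a spectral factor determined by the channel. The resulting limits on LTI stabilization are worked out in [2]. For a single-input single-output plant, the criterion is the same whether the channel carries controls or measurements.

The model of [1] assumes that packets carry time stamps. So does the exact theory of estimation over unreliable channels that began with [3]. Schenato [4] showed that, with time stamps, stability of the optimal estimator depends on the loss probability $p_\infty$ and not on the distribution of the finite delays. The condition is $\rho^2p_\infty<1$ for nondegenerate plants [5], and Park and Sahai [6] found the critical loss probability in general.

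A time stamp reveals the age of a packet only if the two clocks agree, and synchronization over a network has limits of its own [7]. For packets of unknown age, estimators that are optimal within linear classes have been derived (see, e.g., [8, 9]). Static problems with unlabeled samples are treated in [10, 11]. To our knowledge, no stability threshold over all estimators or all controllers was known.

This paper finds these thresholds for a linear Gaussian plant with the channel on the sensor side. There are three results.

1. **Estimation (Theorem 1).** For a nonresonant plant with no input and an unknown switch-on time, the threshold moves from $\rho^2p_\infty=1$ to $\rho^2\beta=1$. Thus jitter alone, with no loss, can defeat every estimator. The theorem also covers time stamps truncated modulo an integer $M$. Boundedness at equality is not decided.
2. **Stabilization (Theorem 2).** For every stabilizable and detectable plant with a perfect actuator link, the Park–Sahai condition on $p_\infty$ is necessary and sufficient for stabilization by a randomized causal controller. No time stamps are needed.
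3. **The receiver of [1] (Theorem 3).** For bounded delays and a generic plant, only the fraction of lost or discarded packets matters, even if the controller sees nothing but the weighted sum of the arrivals.

The main step for estimation is a rigidity property. An account of the data that is badly wrong about the state must misdate almost all packets by the same amount. This reduces exponentially many possible labelings to a few binary tests.

The proofs use the theorems of Chernoff [12] and Szemerédi [13], and Lepski's rule [14] for combining estimates. The comparison of an error exponent with the growth of the plant follows the anytime viewpoint of Sahai and Mitter [15]. The use of a random input to expose time-shifted measurements comes from watermarking against replay attacks [16, 17].

Section 2 formulates the problems. Section 3 describes the data received in a finite window. Sections 4 and 5 treat estimation and stabilization, Section 6 gives examples, and Section 7 concludes.

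Throughout, $|\cdot|$ denotes the Euclidean norm or the size of a set, and $\delta(\cdot)$ is the Kronecker delta. The letter $c$ and the symbol $O(\cdot)$ involve constants that may depend on the model, the design parameters and the switch-on time. They never depend on the time $k$, the window length $m$ or the realization.

## 2. Problem Formulation

### 2.1 The plant and the channel

The plant is
$$x(k+1)=Ax(k)+Bu(k)+v(k),\qquad y(k)=Cx(k)+w(k),\qquad k\ge0, \tag{1}$$
with $x(k)\in\mathbb R^d$. The spectral radius of $A$ is $\rho\ge1$. The spectral projection of $A$ for the eigenvalues with $|\lambda|\ge1$ is denoted by $\Pi$.

**Assumption 1.** The vectors $x(0)$, $v(k)$, $w(k)$ are independent, zero-mean and Gaussian. The sequences $v$ and $w$ are i.i.d., and $x(0)$ and $v(k)$ have positive definite covariances.

The sensor is switched on at an instant $n_0\ge0$ that the receiver does not know. For $n\ge n_0$, the sample $y(n)$ is sent at time $n$ and arrives at time $n+\tau_n$.

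**Assumption 2.** The delays $\tau_n$, $n\ge0$, are i.i.d. and independent of $x(0)$, $v$ and $w$. Their probability mass function (PMF) is $\Pr\{\tau_n=i\}=p_i$, $i\in\{0,1,\dots\}\cup\{\infty\}$. An infinite delay is a loss.

Fix an integer $M\ge1$. At time $k$ the receiver obtains the unordered list
$$Y(k)=\{(y(n),\ n\bmod M):\ n\ge n_0,\ n+\tau_n=k\}. \tag{2}$$
The main case is $M=1$, in which packets carry no time stamp at all.

### 2.2 The shift coefficient of the channel

Put $p_i=0$ for $i<0$. For integers $s\ne0$, define
$$\beta_s=p_\infty+\inf_{0<\theta<1}\sum_{i\in\mathbb Z}p_i^{1-\theta}p_{i-s}^{\theta},\qquad \beta=\sup_{s\in\{M,2M,\dots\}}\beta_s . \tag{3}$$
Then $p_\infty\le\beta_s=\beta_{-s}\le1$. The Cauchy–Schwarz inequality gives
$$\sum_{i\in\mathbb Z}\sqrt{p_ip_{i-s}}\le\Pr\{|s|\le\tau_n<\infty\}^{1/2}\to0\qquad(|s|\to\infty). \tag{4}$$

Chernoff's theorem [12] states that, for PMFs $P$ and $Q$ on a countable set,
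$$\lim_{k\to\infty}\Big(\sum_{a}\min\{P^{\otimes k}(a),Q^{\otimes k}(a)\}\Big)^{1/k}=\inf_{0<\theta<1}\sum_iP(i)^{1-\theta}Q(i)^\theta . \tag{5}$$
For the laws of $\tau_n$ and $\tau_n+s$, this limit is $\beta_s$.

### 2.3 Estimation and stabilization problems

Estimators and controllers are measurable functions of $Y(0),\dots,Y(k)$ and of an independent random seed. They may depend on $k$ and on the model, but not on $n_0$.

**Definition 1.** The plant with $u\equiv0$ is *mean-square estimable* if some estimator satisfies $\sup_k\mathbf E|x(k)-\hat x(k)|^2<\infty$ for every $n_0$.

**Definition 2.** The plant is *mean-square stabilizable* if some controller achieves $\sup_k\mathbf E(|x(k)|^2+|u(k)|^2)<\infty$ for every $n_0$.

The next assumption is used only where it is stated.

**Assumption 3 (nonresonance).** (i) The pair $(A^h,C)$ is detectable for every $h\ge1$. (ii) No eigenvalue of $A$ is a root of unity other than $1$.

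It holds if $(A,C)$ is detectable and no ratio of two distinct numbers among $1$ and the eigenvalues with $|\lambda|\ge1$ is a root of unity. Hence it holds for almost every $(A,C)$. Jordan blocks are allowed.

## 3. Finite-window description of the received data

### 3.1 Explanations of the data

Fix $1\le m\le k$ and the window $W=\{k-m+1,\dots,k\}$. Three design parameters are used: a fraction $\varepsilon>0$, an energy level $R$, and an integer $D\ge M$.

A trajectory $(x'(n),y'(n))_{n\in W}$ has the residuals
$$v'(n)=x'(n+1)-Ax'(n)-Bu(n)\quad(n<k),\qquad w'(n)=y'(n)-Cx'(n),$$
where $u$ is the input actually applied. The trajectory is *admissible* if $\sum|v'(n)|^2+\sum|w'(n)|^2\le Rm$. Each residual is then $O(\sqrt m)$.

**Definition 3.** An *explanation* consists of an admissible trajectory and a label $n'\in W$ for all but at most $\varepsilon m$ of the packets received during $W$. A packet with label $n'$ must equal $(y'(n'),n'\bmod M)$. Its *assumed delay*, which is its arrival time minus $n'$, must lie in $\{0,\dots,D\}$.

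There are finitely many labelings, and for each of them the permitted trajectories form a closed convex set. Explanations can therefore be selected measurably, using a fixed order and the element of least norm. If no explanation exists, the window estimates defined below are set to zero.

An index $n$, or its packet, is *regular* if $n\ge n_0$, $\tau_n\le D$, and both $n$ and $n+\tau_n$ lie in $W$. It is *stray* if it is not regular, $\tau_n<\infty$, and at least one of $n$ and $n+\tau_n$ lies in $W$.

Let $\mathcal E$ be the event that the true trajectory is admissible and at most $\varepsilon m$ indices are stray. On $\mathcal E$, the true trajectory with the true labels of the regular packets is an explanation. We call it the *true explanation*.

**Lemma 1.** Under Assumptions 1 and 2, for any $\varepsilon,b>0$ there are $R$ and $D$, independent of $n_0$ and of the input, such that $\Pr(\mathcal E^c)\le cb^m$.

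*Proof.* The variable $|v(n)|^2+|w(n)|^2$ has a finite exponential moment. So for large $R$, the true trajectory is inadmissible with probability at most $b^m$.

At most $n_0+2D$ stray indices have $n<n_0$ or $\tau_n\le D$. The number of the others is a sum of independent indicators. Its mean is at most $2m\pi_D$, where $\pi_D=\Pr\{D<\tau_n<\infty\}$. For $a>0$, the probability of more than $\varepsilon m$ stray indices is therefore at most
$$\exp\{a(n_0+2D-\varepsilon m)+2me^a\pi_D\}.$$
Choose $a$ with $e^{1-a\varepsilon}\le b$, and then $D$ with $2e^a\pi_D\le1$. ∎

Given an explanation, let $J_s$ be the set of regular indices $n$ whose packet has the label $n+s$. We call $s$ the *shift* of these packets. The set $J_s$ is empty unless $|s|\le D$ and $M$ divides $s$. Moreover,
$$y(n)=y'(n+s),\qquad n\in J_s. \tag{6}$$

### 3.2 Arithmetic progressions and the combination of windows

**Lemma 2.** Let $\kappa>0$, and let $L$ be a sufficiently large integer, depending only on $\kappa$ and $d$. Cut $W$ into $\lfloor m/L\rfloor$ blocks of $L$ consecutive integers and a remainder. Suppose that $m\ge6L/\kappa$, $J\subset W$ and $|J|\ge\kappa m$. Then at least $\kappa m/(3L)$ blocks contain a progression $n,n+h,\dots,n+dh$ of elements of $J$, with $1\le h\le L$.

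*Proof.* Szemerédi's theorem [13] states that, for large $L$, any set of at least $\kappa L/2$ among $L$ consecutive integers contains such a progression. If $a$ blocks meet $J$ in that many elements, then $\kappa m\le aL+\kappa m/2+L$. This gives the claim. ∎

**Lemma 3.** Let $\xi(k)$ be zero-mean Gaussian vectors, possibly complex, with $\mathbf E|\xi(k)|^2\le cr_0^{2k}$, where $1\le r_0<r$. Suppose that estimates $\xi_1,\dots,\xi_k$ of $\xi(k)$ satisfy
$$\Pr\{|\xi_m-\xi(k)|>r^m\}\le cb^m,\qquad1\le m\le k. \tag{7}$$
Then a rule depending only on $r$ combines them into an estimate $\hat\xi(k)$ with
$$\mathbf E|\hat\xi(k)-\xi(k)|^2\le c\sum_{m=0}^k(r^2b)^m .$$

*Proof.* Put $\xi_{k+1}=0$. Let $\hat m$ be the least $m\ge1$ such that $|\xi_m-\xi_j|\le2r^j$ for all $m\le j\le k+1$. Set $\hat\xi(k)=\xi_{\hat m}$.

Suppose that $|\xi(k)|\le r^{k+1}$. Let $m^*$ be the least $m\ge1$ such that $|\xi_j-\xi(k)|\le r^j$ for all $m\le j\le k+1$. Then $\hat m\le m^*$, so the error is at most $3r^{m^*}$. By (7), $\Pr\{m^*=m\}\le cb^{m-1}$. This case contributes the stated sum.

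Suppose that $|\xi(k)|>r^{k+1}$. Since $|\xi_{\hat m}|\le2r^{k+1}$, the error is at most $3|\xi(k)|$. For any $a>0$, this case contributes at most
$$9r^{-ak}\,\mathbf E|\xi(k)|^{2+a}\le c\,(r_0^{2+a}r^{-a})^k,$$
which is bounded if $a$ is large. ∎

A bound of the form (7) need only be proved for large $m$, since small $m$ can be absorbed in $c$. We use this without further comment.

## 4. Mean-square estimation

In this section $u\equiv0$. A shift $s$ is *frequent* in an explanation if $|J_s|\ge\varepsilon m/(2D+1)$. The other shifts together account for at most $\varepsilon m$ packets. The following lemma is the rigidity property.

**Lemma 4.** Suppose that Assumption 3 holds, the true trajectory is admissible, and $m$ is large. Consider an explanation in which the shift $0$ is frequent, or two different shifts are frequent. Then
$$\Pi(x(k)-x'(k))=O(m^{d+1}\rho^m).$$

*Proof.* Let $s$ be frequent. By Lemma 2, $J_s$ contains a progression $n,n+h,\dots,n+dh$ with $h$ bounded independently of $m$. Both trajectories are admissible, so (6) gives
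$$CA^{lh}\big(x(n)-x'(n+s)\big)=O(\sqrt m),\qquad l=0,\dots,d-1.$$
By Assumption 3(i), the common kernel of these matrices $CA^{lh}$ lies in $\ker\Pi$. Only finitely many $h$ occur, and hence $\Pi(x(n)-x'(n+s))=O(\sqrt m)$.

Propagate both trajectories to time $k$, using $\|A^j\|\le c(1+j)^{d-1}\rho^j$. This gives
$$\Pi x(k)-A^s\Pi x'(k)=O(m^{d+1}\rho^m), \tag{8}$$
where negative powers of $A$ are taken on the range of $\Pi$. For $s=0$ this is the claim.

If $s<s'$ are both frequent, subtracting the two relations (8) gives
$$(A^{s'-s}-I)\Pi x'(k)=O(m^{d+1}\rho^m).$$
By Assumption 3(ii), $I+A+\dots+A^{s'-s-1}$ is invertible. So $(A-I)\Pi x'(k)$ obeys the same bound, and therefore so does $(A^s-I)\Pi x'(k)$. Together with (8), this proves the claim. ∎

It remains to exclude a single nonzero shift. For $0<\eta\le1/2$, put
$$f(i)=\log(p_i+\eta)\quad(i\in\mathbb Z),\qquad \Lambda=\log(1/\eta),$$
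so that $|f|\le\Lambda$. The *score* of an explanation is the sum of $f$ over its assumed delays. Define $X_n^s=f(\tau_n-s)-f(\tau_n)$ if $\tau_n<\infty$, and $X_n^s=0$ otherwise.

**Lemma 5.** For every $b_1>\beta$ there are $\eta\in(0,1/2]$ and numbers $\theta_s\in(0,1)$ such that $\mathbf E\exp(\theta_sX_n^s)\le b_1$ for all nonzero multiples $s$ of $M$.

*Proof.* Take $b_0\in(\beta,b_1)$, and choose $\theta_s$ with
$$p_\infty+\sum_{i\in\mathbb Z}p_i^{1-\theta_s}p_{i-s}^{\theta_s}\le b_0.$$
By (4), we may take $\theta_s=1/2$ for large $|s|$. Hence $\theta_*=\inf_s\theta_s>0$. Since $(a+\eta)^\theta\le a^\theta+\eta^\theta$ for $a\ge0$,
$$\mathbf Ee^{\theta_sX_n^s}=p_\infty+\sum_{i\in\mathbb Z}p_i\Big(\frac{p_{i-s}+\eta}{p_i+\eta}\Big)^{\theta_s}\le b_0+\sum_{i\in\mathbb Z}p_i\Big(\frac{\eta}{p_i+\eta}\Big)^{\theta_*}.$$
The last sum tends to zero with $\eta$, by dominated convergence. ∎

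**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $u\equiv0$.

(a) Under Assumption 3, for every $\gamma>\rho^2\beta$ there is an estimator such that, for every $n_0$,
$$\mathbf E|x(k)-\hat x(k)|^2\le c(1+\gamma^k),\qquad k\ge0.$$
In particular, the plant is mean-square estimable if $\rho^2\beta<1$.

(b) If $1<\gamma<\rho^2\beta$, there is an $s\ge1$ such that, for all large $k$, every estimator satisfies
$$\max_{n_0\in\{0,s\}}\mathbf E|x(k)-\hat x(k)|^2\ge\gamma^k .$$
In particular, the plant is not mean-square estimable if $\rho^2\beta>1$. If $p_\infty>0$, the bound holds for $n_0=0$ alone.

*Proof of (a).* Choose the parameters in the following order.

- Take $r>\rho$ and $b>b_1>\beta$ with $r^2b<\gamma$.
- Take $\eta$ from Lemma 5.
- Take $\varepsilon>0$ with $b_1e^{10\Lambda\varepsilon}\le b$.
- Take $R$ and $D$ from Lemma 1.

In each window, select an explanation of maximal score and put $\xi_m=\Pi x'(k)$.

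Let $\mathcal E'$ be the event that
$$\sum_{n\in W}X_n^s<-10\Lambda\varepsilon m\quad\text{for all multiples $s$ of $M$ with }0<|s|\le D. \tag{9}$$
By Lemma 5 and Markov's inequality, $\mathcal E'$ fails with probability at most $2Db^m$.

We claim that on $\mathcal E\cap\mathcal E'$ the selected explanation satisfies the hypothesis of Lemma 4. Otherwise there is a multiple $s$ of $M$, with $0<|s|\le D$, such that no shift other than $s$ is frequent. If no shift is frequent, take $s=M$. Three counts follow.

- At most $2\varepsilon m$ labeled packets lie outside $J_s$, since each is stray or has an infrequent shift.
- At most $2\varepsilon m$ regular packets lie outside $J_s$, since each is unlabeled or has an infrequent shift.
- At most $3\varepsilon m$ indices in $W\setminus J_s$ have finite delay, since each is regular or stray.

A packet in $J_s$ has assumed delay $\tau_n-s$. The selected score is at least the score of the true explanation, so the first two counts give
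$$\sum_{n\in J_s}X_n^s\ge-4\Lambda\varepsilon m.$$
The third count and $|X_n^s|\le2\Lambda$ then give $\sum_{n\in W}X_n^s\ge-10\Lambda\varepsilon m$. This contradicts (9) and proves the claim.

By Lemma 4, $|\xi_m-\Pi x(k)|\le r^m$ on $\mathcal E\cap\mathcal E'$ for large $m$. Thus (7) holds for $\xi(k)=\Pi x(k)$. Lemma 3 gives an estimate of $\Pi x(k)$ with mean-square error at most $c(1+\gamma^k)$. The stable part $(I-\Pi)x(k)$ has bounded second moment and is estimated by zero.

*Proof of (b).* Since $\beta\le1$, we have $\rho>1$. Choose a positive multiple $s$ of $M$ with $\rho^2\beta_s>\gamma$. For $n_0\in\{0,s\}$ and $j\ge0$, put
$$\tilde x_j=x(n_0+j),\qquad \tilde y_j=y(n_0+j),\qquad a_j=n_0+\tau_{n_0+j}.$$
In both cases the $j$th packet is $(\tilde y_j,j\bmod M)$, and it arrives at time $j+a_j$. Hence, for a fixed seed, $\hat x(k)$ is the same function of $\omega=(\tilde x_j,\tilde y_j)_{j\ge0}$ and $(a_0,\dots,a_k)$ in both cases. Its target is $\tilde x_k$ if $n_0=0$, and $\tilde x_{k-s}$ if $n_0=s$.

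The $a_j$ are i.i.d. and independent of $\omega$. Their law is that of $\tau_0$ in the first case and that of $\tau_0+s$ in the second. Let $S_k$ be the sum of minima in (5) for $k+1$ draws from these two laws. Then $S_k^{1/k}\to\beta_s$.

In both cases $\omega$ is generated by (1) from a nondegenerate Gaussian $\tilde x_0$. So both of its laws dominate $c_0\nu$ for some $c_0>0$, where $\nu$ is the law obtained when $\tilde x_0$ is uniform on the unit ball.

Let $V_0(k)$ and $V_s(k)$ be the two mean-square errors. Using $|\hat x-p|^2+|\hat x-q|^2\ge|p-q|^2/2$, we obtain, for $k\ge s$,
$$V_0(k)+V_s(k)\ge\frac{c_0}{2}\,S_k\,\mathbf E_\nu|\tilde x_k-\tilde x_{k-s}|^2 .$$
Under $\nu$, the vector $\tilde x_0$ has covariance $I/(d+2)$ and is independent of the noise. Therefore
$$\mathbf E_\nu|\tilde x_k-\tilde x_{k-s}|^2\ge\frac{\|A^{k-s}(A^s-I)\|^2}{d+2}\ge\frac{\rho^{2(k-s)}(\rho^s-1)^2}{d+2}.$$
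So $V_0(k)+V_s(k)$ has a lower bound, independent of the estimator, whose $k$th root tends to $\rho^2\beta_s>\gamma$.

Finally, take $n_0=0$ and condition on the loss of the first $s$ packets. This reproduces the case $n_0=s$, so $V_0(k)\ge p_\infty^sV_s(k)$. The last assertion follows. ∎

**Corollary 1.** If $p_0\ge p_1\ge p_2\ge\cdots$, then Theorem 1 holds with $\beta=\Pr\{\tau_n\ge M\}$, losses included.

*Proof.* For $i\ge s\ge1$, the term $p_i^{1-\theta}p_{i-s}^\theta$ decreases to $p_i$ as $\theta\downarrow0$. The terms with $i<s$ vanish. Hence $\beta_s=\Pr\{\tau_n\ge s\}$. ∎

For such a PMF and $M=1$, the threshold is $\rho^2(1-p_0)=1$. A late packet then counts as much against estimability as a lost one.

**Remark 1.** The two-point bound in (b) uses only that the $j$th packet is a fixed function of $j$ and $\omega$. It therefore remains valid if the sensor adds sequence numbers, runs a local filter, or puts all its past samples in each packet. For a nonresonant plant, none of these devices improves on the threshold attained with raw samples.

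**Remark 2.** Assumption 3 cannot simply be dropped from (a). Take $A=\operatorname{diag}(\lambda,-\lambda)$, $C=[1\ \ 1]$ and $p_0+p_\infty=1$. Then $\beta=p_\infty$, but the threshold is $\lambda^4p_\infty=1$ by [6].

## 5. Mean-square stabilization via output feedback

Theorem 1(b) rests on the time invariance of the uncontrolled plant. A controller can break this symmetry with its own input.

In this section $(A,B)$ is stabilizable and $(A,C)$ is detectable. Write $x=x^o+x^f$, where
$$x^f(k)=\sum_{j<k}A^{k-1-j}Bu(j),\qquad \zeta(k)=Cx^f(k).$$
The controller knows $x^f$. The free part $x^o$ is Gaussian and does not depend on the input.

Since $\rho\ge1$, the plant has a controllable and observable mode. So there is a least $n_1\ge1$ with $CA^{n_1-1}B\ne0$. We use inputs of the form
$$u(k)=u_0(k)+\sigma g(k). \tag{10}$$
Here the $g(k)$ are independent standard Gaussian vectors drawn by the controller, and $u_0(k)$ is any function of the data received up to time $k$ and of $g(0),\dots,g(k-1)$.

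For $\phi=(\phi_0,\dots,\phi_D)\in\mathbb R^{D+1}$, write $(\phi y)(t)=\sum_i\phi_iy(t-i)$. Let $W^-=\{t\in W:t-D\in W\}$.

**Lemma 6.** Fix $R$, $D$, a finite set $\mathcal H\subset\mathbb R^{D+1}$ and numbers $\kappa,b>0$. There is a $\sigma$, independent of $n_0$ and $u_0$, such that the following holds with probability at least $1-cb^m$. For any two admissible trajectories, with outputs $y$ and $y'$, and any distinct $\phi,\phi'\in\mathcal H$,
$$\big|\{t\in W^-:(\phi y)(t)=(\phi'y')(t)\}\big|<\kappa m. \tag{11}$$

*Proof.* Suppose that the set $J$ in (11) has at least $\kappa m$ elements. Apply Lemma 2 with $L\ge D$. At least $\kappa m/(3L)$ blocks contain a progression in $J$.

Extend each block by $D$ places to the left. Every instant lies in at most two extended blocks, and the two trajectories have total residual energy at most $2Rm$. So at most $\kappa m/(6L)$ extended blocks carry residual energy above $24RL/\kappa$. Discard these blocks.

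Among the remaining blocks, at least $\kappa m/(6L^2)$ contain a progression in $J$ with one and the same difference $h\le L$. Write such a progression as $t_l=t-(d-l)h$, $l=0,\dots,d$.

Let $\sum_l\chi_lz^l$ be the characteristic polynomial of $A^h$, with $\chi_d=1$. Along either trajectory, the state minus $x^f$ obeys (1) with zero input and with the residuals as noise. By the Cayley–Hamilton theorem, for $0\le i\le D$, the sum
$$\sum_l\chi_l\,(y-\zeta)(t_l-i)$$
is a fixed linear combination of residuals in the extended block. It is therefore bounded, and the same holds for $y'$. Since every $t_l$ lies in $J$, the quantity
$$Z(t)=\sum_{l=0}^d\chi_l\,\big((\phi-\phi')\zeta\big)\big(t-(d-l)h\big)$$
satisfies $|Z(t)|\le c_1$, where $c_1$ does not depend on $\sigma$, $u_0$ or $n_0$.

Thus a failure of (11) implies that, for some triple $(\phi,\phi',h)$, the bound $|Z(t)|\le c_1$ holds at $\kappa m/(6L^2)$ or more instants of $W$. This event involves only $\zeta$.

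Fix the triple, and let $i_0$ be the least $i$ with $\phi_i\ne\phi_i'$. For $t\ge D+n_1$,
$$Z(t)=\sigma(\phi_{i_0}-\phi'_{i_0})\,CA^{n_1-1}B\,g(t-i_0-n_1)+Z_0(t).$$
The term $Z_0(t)$ and all $Z(t')$ with $t'<t$ are determined by $x(0)$, the noises, the delays and the $g(j)$ with $j<t-i_0-n_1$. Conditionally on these variables, the probability that $|Z(t)|\le c_1$ is at most $c_2/\sigma$. Again $c_2$ does not depend on $\sigma$, $u_0$ or $n_0$.

Take $\sigma>c_2$. Successive conditioning, with a union bound over triples and subsets of $W$, bounds the failure probability by
$$|\mathcal H|^2L\,2^m\,(c_2/\sigma)^{\kappa m/(6L^2)-D-n_1}.$$
This is at most $cb^m$ when $\sigma$ is large. ∎

To state the stabilizability condition, choose $N\ge1$ such that $\lambda^N=\lambda'^N$ whenever the ratio of two eigenvalues $\lambda,\lambda'$ of $A$ is a root of unity. For each eigenvalue $\mu$ of $A^N$ with $|\mu|\ge1$, let
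$$\ell_\mu=\min_{\xi\in\mathbb C^d\setminus\{0\},\ A^N\xi=\mu\xi}\ \big|\{0\le j<N:CA^j\xi\ne0\}\big| .$$
Detectability gives $\ell_\mu\ge1$. Under Assumption 3(i) we have $\ell_\mu=N$, because each $A^j\xi$ is an eigenvector of $A^N$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $(A,B)$ is stabilizable and $(A,C)$ is detectable. For every $M\ge1$, the plant is mean-square stabilizable over the channel (2) if and only if
$$|\mu|^2p_\infty^{\ell_\mu}<1\quad\text{for every eigenvalue $\mu$ of $A^N$ with }|\mu|\ge1. \tag{12}$$
The condition remains necessary if the controller is told all the delays. Under Assumption 3(i), it reads $\rho^2p_\infty<1$.

Condition (12) is the eigenvalue-cycle condition of [6] for a delay-free erasure channel. What is new is its sufficiency when the ages of the packets are unknown.

*Proof of necessity.* Let $\mu$ violate (12), and let $\xi$ attain $\ell_\mu$. Since $v$ has positive definite covariance, there is a $\sigma_0>0$ such that we may write
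$$v(iN-1)=\sigma_0\,(g_i'\operatorname{Re}\xi+g_i''\operatorname{Im}\xi)+\tilde v_i,\qquad i\ge1.$$
Here $g_i'$ and $g_i''$ are standard normal and independent of each other and of all remaining primitive variables.

Fix $a\ge i$. Among the free outputs $Cx^o(n)+w(n)$ with $n<aN$, the pair $(g_i',g_i'')$ enters exactly $\ell_\mu(a-i)$. Call the pair *hidden* if all the corresponding delays are infinite. This has probability $p_\infty^{\ell_\mu(a-i)}$.

By induction on time, $u(0),\dots,u(aN-1)$ are functions of the seed, the delays, and the free outputs with $n<aN$ and $\tau_n<\infty$. So they do not depend on the hidden pairs. Conditioning on the delays and on everything else except these pairs gives
$$\mathbf E|x(aN)|^2\ge\sigma_0^2|\xi|^2\sum_{i=1}^a\big(|\mu|^2p_\infty^{\ell_\mu}\big)^{a-i}\ge\sigma_0^2|\xi|^2a .$$
Hence the second moment is unbounded.

*Proof of sufficiency.* Condition (12) implies $p_\infty<1$. For each $\mu$ in (12), choose $r_\mu>|\mu|^{1/N}$ and $b_\mu>p_\infty^{\ell_\mu/N}$ with $r_\mu^2b_\mu<1$. Choose $\eta\in(0,1-p_\infty)$, and then $\varepsilon>0$, so that
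$$(p_\infty+\eta)^{\ell_\mu/N}\eta^{-4N\varepsilon}\le b_\mu\quad\text{for all these }\mu. \tag{13}$$
Let $b=\min_\mu b_\mu$, and take $R$ and $D$ from Lemma 1. Take $\sigma$ from Lemma 6, with $\kappa=\varepsilon/(4D)$ and with $\mathcal H$ the set of coordinate vectors, which represent pure delays. Apply an input (10), and select any explanation in each window.

*Step 1: few packets are misdated.* With probability at least $1-cb^m$, both $\mathcal E$ and (11) hold. Assume that they do. For $s\ne0$, relation (6) is an equality of the kind counted in (11), at $t=\max(n,n+s)$. Hence $|J_s|\le\kappa m+D$. For large $m$ it follows that $\sum_{s\ne0}|J_s|\le\varepsilon m$.

*Step 2: enough residue classes are received.* Call $j\in\{0,\dots,N-1\}$ *active* if at least $4\varepsilon m$ indices $n\in W$ with $n\equiv k+j\pmod N$ have finite delay.

Let $S$ count the finite delays in $\ell_\mu$ given classes of $W$. Then
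$$\mathbf E\eta^S\le(p_\infty+\eta)^{\ell_\mu(m/N-1)}.$$
If all these classes are inactive, then $S<4N\varepsilon m$. By Markov's inequality and (13), fewer than $\ell_\mu$ classes are inactive, except with probability $cb_\mu^m$.

*Step 3: the error in the mode $\mu$.* Let $e=x-x'$. The input cancels, so $e(n+1)=Ae(n)+O(\sqrt m)$.

From an active class $j$, remove the stray, unlabeled and misdated indices. At least $\varepsilon m$ elements of $J_0$ remain. By Lemma 2 they contain a progression, starting at some $n$, whose difference is a bounded multiple $hN$ of $N$. Therefore
$$CA^{lhN}e(n)=O(\sqrt m),\qquad l=0,\dots,d-1. \tag{14}$$

Let $\Pi_\mu$ be the spectral projection of $A^N$ for $\mu$. By the choice of $N$, no other eigenvalue of $A^N$ has $h$th power $\mu^h$. Also, $z\mapsto z^h$ is locally invertible at $\mu$. By the holomorphic functional calculus, each matrix $(A^N-\mu I)^i\Pi_\mu$ is thus a polynomial in $A^{hN}$. Then (14) and the Cayley–Hamilton theorem give
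$$C(A^N-\mu I)^i\Pi_\mu e(n)=O(\sqrt m),\qquad i=0,\dots,d-1.$$
The binomial expansion now yields, uniformly in $a\ge0$,
$$CA^{aN}\Pi_\mu e(n)=O\big(\sqrt m\,(1+a)^{d-1}|\mu|^a\big).$$
Since $N$ divides $k-n+j$, propagation to time $k$ gives
$$CA^{iN+j}\Pi_\mu e(k)=O\big(m^{d+1}|\mu|^{m/N}\big),\qquad 0\le i<d,\quad j\text{ active}. \tag{15}$$

Within the range of $\Pi_\mu$, the common kernel of the matrices $CA^{iN+j}$ in (15) is $A^N$-invariant. If it is nonzero, it contains an eigenvector $\xi$ with $CA^j\xi=0$ for every active $j$. This is impossible when fewer than $\ell_\mu$ classes are inactive. There are finitely many possible sets of active classes, so (15) then implies $|\Pi_\mu e(k)|\le r_\mu^m$ for large $m$.

*Step 4: closing the loop.* By Steps 1–3, the estimates $\Pi_\mu(x'(k)-x^f(k))$ of $\Pi_\mu x^o(k)$ satisfy (7) with $r_\mu$ and $b_\mu$. Lemma 3 combines them into an estimate $\hat\xi_\mu(k)$ with bounded mean-square error. Put
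$$\hat x(k)=x^f(k)+\operatorname{Re}\sum_\mu\hat\xi_\mu(k).$$
The stable part of $x^o$ has bounded second moment. So $\sup_k\mathbf E|\hat x(k)-x(k)|^2<\infty$, whatever $u_0$ is.

Choose $F$ with $A+BF$ stable, and set $u_0(k)=F\hat x(k)$. Then
$$x(k+1)=(A+BF)x(k)+BF(\hat x(k)-x(k))+\sigma Bg(k)+v(k).$$
This is a stable system whose input has bounded second moment. Hence $x$ and $u$ have bounded second moments. ∎

We now turn to the receiver of [1], placed on the sensor side. Let the finite delays be at most $\bar\tau$. Instead of (2), the controller observes only
$$y_d(k)=\sum_{i=0}^{\bar\tau}\alpha_i\,\delta(\tau_{k-i}-i)\,y(k-i), \tag{16}$$
where terms with $k-i<n_0$ are omitted. It is not told which packets were added, or how many. With equal weights, no time stamps are used anywhere. Put
$$\mathcal I=\{0\le i\le\bar\tau:\alpha_i\ne0\},\qquad q=\Pr\{\tau_n\notin\mathcal I\}.$$

**Theorem 3.** Suppose that Assumptions 1, 2 and 3(i) hold, $(A,B)$ is stabilizable, and the finite delays are at most $\bar\tau$. Suppose also that
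$$\sum_{i\in I}\alpha_i\lambda^{-i}\ne0 \tag{17}$$
for every nonempty $I\subset\mathcal I$ and every eigenvalue $\lambda$ of $A$ with $|\lambda|\ge1$. Then the plant is mean-square stabilizable from the signal (16) if and only if $\rho^2q<1$.

*Proof.* Necessity is proved as in Theorem 2, with $\ell_\mu=N$ and with packets of weight zero counted as lost.

For sufficiency, let $D=\bar\tau$. Choose $r>\rho$ and $b>q$ with $r^2b<1$. Choose $\eta\in(0,1)$ and $\varepsilon>0$ with $(q+\eta)\eta^{-2(D+1)\varepsilon}\le b$. Take $R$ so that the true trajectory is admissible with probability at least $1-b^m$.

For $I\subset\mathcal I$, let $\phi^I$ have the entries $\alpha_i$ for $i\in I$ and zero elsewhere. These vectors are distinct. Take $\sigma$ from Lemma 6 for this set of vectors and for $\kappa=\varepsilon4^{-D-1}$.

We have $y_d(t)=(\phi^{I_t}y)(t)$, where $I_t$ is the set of delays in $\mathcal I$ of the packets arriving at $t$. The controller selects an admissible trajectory and sets $I_t'\subset\mathcal I$ such that $y_d(t)=(\phi^{I_t'}y')(t)$ for all $t\in W^-$. Such a selection exists when the true trajectory is admissible. If (11) also holds, then $I_t'\ne I_t$ at no more than $\varepsilon m$ instants.

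Let $S$ count the $n\in W$ with $\tau_n\in\mathcal I$. Since $\mathbf E\eta^S\le(q+\eta)^m$, we have
$$S\ge2(D+1)\varepsilon m+n_0+2D$$
except with probability $cb^m$. At most $D+1$ packets arrive together, so $I_t\ne\emptyset$ at $2\varepsilon m$ or more instants of $W^-$. Hence some nonempty $I$ satisfies $I_t=I_t'=I$ at $\varepsilon m2^{-D-1}$ or more instants.

By Lemma 2, these instants contain a progression $t,t+h,\dots,t+dh$ with $h$ bounded. With $e=x-x'$, it follows that
$$CA^{lh}\Big(\sum_{i\in I}\alpha_iA^{D-i}\Big)e(t-D)=O(\sqrt m),\qquad l=0,\dots,d-1.$$
By (17), the matrix in parentheses is invertible on the range of $\Pi$. Assumption 3(i) then gives $\Pi e(t-D)=O(\sqrt m)$, and so $\Pi e(k)=O(m^{d+1}\rho^m)$.

Thus the estimates $\Pi(x'(k)-x^f(k))$ of $\Pi x^o(k)$ satisfy (7). Step 4 of the previous proof completes the argument. ∎

## 6. Numerical Example

Consider the plant used in [1],
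$$A=\begin{bmatrix}1.2&0\\1&1.1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.$$
It is controllable, satisfies Assumption 3, and has $\rho=1.2$.

We compare two lossless channels with delays in $\{0,1,2\}$. The first has the PMF $(0.6,0.3,0.1)$ of [1], to which Corollary 1 applies. The second has the PMF $(1/4,1/2,1/4)$, for which
$$\beta_1=\inf_{0<\theta<1}\big(2^{-1-\theta}+2^{\theta-2}\big)=2^{-1/2},\qquad\beta_2=1/4 .$$
The table lists the critical spectral radius $\beta^{-1/2}$ for estimation.

| $(p_0,p_1,p_2)$ | No stamp ($M=1$) | One bit ($M=2$) | $M\ge3$ |
|---|---|---|---|
| $(0.6,\ 0.3,\ 0.1)$ | 1.5811 | 3.1623 | $\infty$ |
| $(0.25,\ 0.5,\ 0.25)$ | 1.1892 | 2 | $\infty$ |

Without time stamps, the plant is estimable over the first channel. Over the second it is not, because $\rho^2\beta\approx1.018$, although every sample arrives within two steps. One bit of time stamp restores estimability. By Theorem 2, the plant is stabilizable over both channels with no time stamps.

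To compare with LTI control, take $P(z)=1/(z-\lambda)$ with $\lambda>1$. Use the receiver (16) with $p_0=p_1=1/2$ and $\alpha_0=\alpha_1=1$. In the notation of [1], the mean channel is $H=(1+z^{-1})/2$ and the spectral factor is $\Phi=(1-z^{-1})/2$.

For any nominally stabilizing LTI controller $K$, the system $G=PK/(1+PKH)$ is stable and strictly proper, and $G(\lambda)=1/H(\lambda)$. The Cauchy–Schwarz inequality gives
$$\|\Phi G\|_2^2\ge(\lambda^2-1)\,|\Phi(\lambda)G(\lambda)|^2=\frac{(\lambda-1)^3}{\lambda+1}.$$
By the criterion of [1], no LTI controller is mean-square stabilizing when $\lambda\ge3$. Here $q=0$ and (17) holds, so Theorem 3 gives a stabilizing controller for every $\lambda>1$.

## 7. Conclusion

For linear Gaussian plants measured through a channel with i.i.d. delays, time stamps play different roles in estimation and in stabilization. For estimation of a nonresonant plant with an unknown switch-on time, removing them replaces the loss probability by the shift coefficient (3). For stabilization by randomized controllers with a perfect actuator link, removing them does not change the condition for any stabilizable and detectable plant.

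Two cases of the estimation problem remain open: boundedness at $\rho^2\beta=1$, and the exact threshold for resonant plants, where only the lower bound is proved. The constructions search over all labelings and inherit very large constants from Szemerédi's theorem. They establish the thresholds, and efficient designs that attain them have yet to be found.
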